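# Strong Convergence of Relaxed Hybrid Steepest-Descent Methods without Bauschke's Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C\ne\emptyset$ be the common fixed point set of nonexpansive mappings $T_1,\dots,T_N$ on a real Hilbert space $H$, and let $F$ be strongly monotone and Lipschitzian on $H$. Zeng, Ansari and Wu proved that the cyclic relaxed hybrid steepest-descent method solves the variational inequality for $F$ on $C$ when the mappings satisfy Bauschke's condition. We keep their control conditions and replace Bauschke's condition by a weaker one, which compares the step sizes with the damping that the relaxation exerts on the cycles of the mappings. The new condition is necessary for convergence for all $F$. It is also sufficient when the damping rates of any two cycles are comparable. Comparability is automatic if $N\le2$, if the relaxation parameters are nonincreasing, or if Bauschke's condition holds. For each $N\ge3$ an example shows that it cannot be omitted. The example also gives four closed convex sets with a common point and an unrestricted product of their projections which does not converge weakly.

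*Key words and phrases:* Relaxed hybrid steepest-descent methods, Strong convergence, Nonexpansive mappings, Cycles, Unrestricted products of projections.

## 1. Introduction

Let $H$ be a real Hilbert space and let $T_1,\dots,T_N:H\to H$ be nonexpansive, with $C=\bigcap_{i=1}^N\mathrm{Fix}(T_i)\neq\emptyset$. Let $F:H\to H$ be $\kappa$-Lipschitzian and $\eta$-strongly monotone. Then exactly one point $u^*\in C$ solves the variational inequality

$$\mathrm{VI}(F,C)\qquad \langle F(u^*),v-u^*\rangle\ge0\quad\forall v\in C.$$

Yamada's hybrid steepest-descent method [15] approximates $u^*$ without projecting onto $C$. Xu and Kim [14] gave other conditions on its step sizes, and Zeng, Ansari and Wu [16] studied the following relaxed form. Here $[n]\in\{1,\dots,N\}$ is congruent to $n$ modulo $N$.

**Algorithm.** Given $\{\alpha_n\}\subset[0,1)$, $\{\lambda_n\}\subset(0,1)$, $\mu\in(0,2\eta/\kappa^2)$ and $u_0\in H$, put

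$$u_{n+1}=\alpha_nu_n+(1-\alpha_n)\big[T_{[n+1]}u_n-\lambda_{n+1}\mu F(T_{[n+1]}u_n)\big],\quad n\ge0.\tag{1}$$

We use the labels of [16] for conditions on a sequence $\{\xi_n\}$:

- **(L1)** $\xi_n\to0$;
- **(L2)** $\sum\xi_n=\infty$;
- **(L3)′** $\xi_n/\xi_{n+1}\to1$;
- **(L4)** $\sum|\xi_{n+N}-\xi_n|<\infty$;
- **(L4)′** $\xi_n/\xi_{n+N}\to1$.

**Theorem 1.1.** (See [16, Theorem 3.2].) *Let $\{\alpha_n\}$ satisfy (L1), (L4), and let $\{\lambda_n\}$ satisfy (L1), (L2), (L4)′. If*

$$C=\mathrm{Fix}(T_{[i+N]}\cdots T_{[i+1]})\quad(1\le i\le N),\tag{2}$$

*then $u_n\to u^*$ in norm.*

We have stated the hypotheses in the form used by the proof in [16]. The factors in (2) follow the order of the algorithm. The assumptions on $F$ are made on $H$, since it is not enough to make them on $C$: take $H=\mathbb R$, $N=1$, $T_1=F=-I$ and $\alpha_n=0$.

Condition (2) goes back to Bauschke [2], and Suzuki [12] showed that one of its equalities implies the others. It can fail for rotations and reflections. The usual way to avoid it is to use uniformly averaged or strongly quasi-nonexpansive mappings, as in Buong and Duong [4] and Cegielski and Zalas [5]. For general $T_i$ in (1), this means keeping $\alpha_n$ away from $0$, which (L1) excludes. The ratio of two vanishing parameter sequences is known to matter in related noncyclic schemes; see Cianciaruso, Marino, Muglia and Yao [6] and Colao and Foglia [7].

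In this paper we ask what should replace (2) when the control conditions of Theorem 1.1 are retained. Condition (2) says that every cycle of $T_1,\dots,T_N$ is constant. Our condition (R) asks only that a cycle have its weighted mean near $C$ over those long stretches of time on which the relaxation fails to damp it. The results are as follows.

- Condition (R) is necessary for convergence for all $F$. It is sufficient if the damping rates of any two cycles are comparable (Theorem 3.1). This contains Theorem 1.1. It is a complete characterization when $N=2$, and for every $N$ when $\{\alpha_n\}$ is nonincreasing.
- When the relaxation parameters of the different mappings are comparable, we determine exactly when (2) can be deleted for all families (Corollary 3.2). For parameters of power order, the relaxation must vanish more slowly than $\lambda_n$ for at least $N-1$ of the mappings.
- For each $N\ge3$, condition (R) without comparability is not sufficient (Theorem 4.1). We do not characterize convergence in that remaining case.

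The last result bears on an old question. Amemiya and Ando [1] proved that unrestricted products of finitely many orthogonal projections converge weakly. Dye and Reich [8] proved the same for projections onto three closed convex sets with a common point. The case of more sets is recorded as open by Borodin and Kopecká [3], and we know of no earlier counterexample. Corollary 4.1 gives one with four sets.

## 2. Preliminaries

We group the steps of (1) into *sweeps* of $N$ steps. For $k\ge0$ write $u_{k,i}=u_{kN+i}$ for $0\le i\le N$, and for $1\le i\le N$ put

$$\alpha_{k,i}=\alpha_{kN+i-1},\qquad\lambda_{k,i}=\lambda_{kN+i},\qquad\rho_{k,i}=\|u_{k,i-1}-T_iu_{k,i-1}\|.$$

Let $\Lambda_k=\sum_i\lambda_{k,i}$ and $\Lambda(I)=\sum_{k\in I}\Lambda_k$. A *window sequence* is a sequence of finite intervals $I_m$ of integers such that $\min I_m\to\infty$ and $\Lambda(I_m)$ has a finite positive limit.

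A *cycle* is an $N$-tuple $c=(c_1,\dots,c_N)$ with $c_i=T_ic_{i-1}$ for all $i$, where $c_0=c_N$. The constant cycles are the points of $C$. The *support* and the *damping rate* of $c$ are

$$\operatorname{supp}c=\{i:c_i\ne c_{i-1}\},\qquad\gamma_k(c)=\sum_{i=1}^N\alpha_{k,i}\|c_i-c_{i-1}\|.$$

The support of a nonconstant cycle has at least two elements. For two cycles $c,c'$, the distance $\|c_i-c_i'\|$ is nonincreasing and periodic in $i$, hence constant. If $0\in C$, it follows that $\langle c_i,c'_i\rangle$ does not depend on $i$.

We often use the inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$.

**Lemma 2.1.** (See [15].) *For $\lambda\in(0,1)$, the mapping $I-\lambda\mu F$ is Lipschitzian with constant $1-\lambda\tau$, where $\tau=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}\in(0,1]$.*

In the next two lemmas we assume that $\alpha_n\to0$, that $\lambda_n\to0$ and, after a translation, that $u^*=0$. Put $g=-\mu F(0)$, so that $\langle g,v\rangle\le0$ for $v\in C$.

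**Lemma 2.2.** *The sequence $\{u_n\}$ is bounded, and $u_{k,i}-T_iu_{k,i-1}\to0$. There is a constant $M$ such that, for all large $n$ and $k$ and every cycle $c$,*

$$\|u_{n+1}\|^2\le(1-\tau\lambda_{n+1})\|u_n\|^2+2\lambda_{n+1}\langle g,u_{n+1}\rangle+o(\lambda_{n+1}),\tag{3}$$

$$\sum_i\alpha_{k,i}\rho_{k,i}^2\le2\|u_{k,0}\|^2-2\|u_{k+1,0}\|^2+M\Lambda_k,\tag{4}$$

$$\|u_{k+1,0}-c_0\|\le\|u_{k,0}-c_0\|+\gamma_k(c)+M\Lambda_k.\tag{5}$$

*Proof.* Put $\beta_n=(1-\alpha_n)\lambda_{n+1}$. Lemma 2.1 gives $\|u_{n+1}-\beta_ng\|\le(1-\tau\beta_n)\|u_n\|$. Hence $\|u_n\|\le\max\{\|u_0\|,\|g\|/\tau\}$, and (3) follows because $\beta_n/\lambda_{n+1}\to1$. By boundedness,

$$u_{k,i}=\alpha_{k,i}u_{k,i-1}+(1-\alpha_{k,i})T_iu_{k,i-1}+O(\lambda_{k,i}).$$

This gives $u_{k,i}-T_iu_{k,i-1}\to0$, as well as

$$\|u_{k,i}\|^2\le\|u_{k,i-1}\|^2-\alpha_{k,i}(1-\alpha_{k,i})\rho_{k,i}^2+O(\lambda_{k,i}),$$

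$$\|u_{k,i}-c_i\|\le\|u_{k,i-1}-c_{i-1}\|+\alpha_{k,i}\|c_i-c_{i-1}\|+O(\lambda_{k,i}).$$

Summing over $i$ gives (4) and (5). ∎

Fix a free ultrafilter on the indices $m$, and let $\operatorname{Lim}$ denote the limit along it. For bounded sequences of vectors it is taken in the weak topology. The next lemma adapts a standard argument of nonlinear ergodic theory; compare [13].

**Lemma 2.3.** *Let $p^m=(p_k^m)_k$ be finitely supported probability vectors whose supports tend to infinity, with $\operatorname{Lim}\sum_k|p^m_{k+1}-p^m_k|=0$. Then the points $a_i=\operatorname{Lim}\sum_kp_k^mu_{k,i}$ form a cycle $a$. If $\operatorname{Lim}\sum_kp_k^m\rho_{k,j}^2=0$, then $j\notin\operatorname{supp}a$.*

*Proof.* There are constants $v_i$ such that

$$f_i(y):=\operatorname{Lim}\sum_kp^m_k\|u_{k,i}-y\|^2=v_i+\|a_i-y\|^2\quad\forall y\in H.$$

Since $u_{k,N}=u_{k+1,0}$, we have $a_N=a_0$ and $v_N=v_0$. Lemma 2.2 and nonexpansiveness give $f_i(T_iy)\le f_{i-1}(y)$. With $y=a_{i-1}$ this reads

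$$v_i+\|a_i-T_ia_{i-1}\|^2\le v_{i-1}.$$

Summing over $i$ shows that $a$ is a cycle. The last assertion follows from $\|u_{k,j}-u_{k,j-1}\|\le\rho_{k,j}+o(1)$. ∎

We call $a$ the *mean* with weights $p^m$.

**Remark 2.1.** Let $\{I_m\}$ be a window sequence, let $J_m\subset I_m$ be intervals, and suppose that $\operatorname{Lim}\sum_{k\in J_m}\theta_k>0$. Weights proportional to $\theta_k$ on $J_m$ satisfy the hypothesis of Lemma 2.3 in each of the following cases:

- $\theta_k=\lambda_{k,i}$, where $\{\lambda_n\}$ satisfies (L4) or (L4)′;
- $\theta_k=\min_{i\in D}\alpha_{k,i}$ with $D\ne\emptyset$, where $\{\alpha_n\}$ satisfies (L4).

Indeed, in both cases $\theta_k\to0$ and $\sum_{k\in I_m}|\theta_{k+1}-\theta_k|\to0$.

## 3. Relaxed Hybrid Steepest-descent Algorithms

We consider three conditions.

**(A)** $\{\alpha_n\}$ satisfies (L1) and (L4), and $\{\lambda_n\}$ satisfies (L1), (L2) and one of (L4), (L4)′.

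**(O)** For any two cycles $c,c'$, either $\gamma_k(c)=O(\gamma_k(c'))$ or $\gamma_k(c')=O(\gamma_k(c))$ as $k\to\infty$.

**(R)** If $c$ is a cycle and $\{I_m\}$ is a window sequence with $\sup_m\sum_{k\in I_m}\gamma_k(c)<\infty$, then

$$\operatorname{dist}\Big(\frac1{\Lambda(I_m)}\sum_{k\in I_m}\sum_{i=1}^N\lambda_{k,i}c_i,\ C\Big)\to0.$$

Under (2) every cycle is constant, so (O) and (R) both hold.

For a nonconstant cycle, $\gamma_k(c)$ has the same order as $\max_{i\in\operatorname{supp}c}\alpha_{k,i}$. Hence (O) always holds for $N\le2$. It also holds if the sequences $\{\alpha_{k,i}\}_k$, $1\le i\le N$, are *pairwise comparable*, that is, if of any two of them one is $O$ of the other. This is the case when $\{\alpha_n\}$ is nonincreasing.

The following is our main result.

**Theorem 3.1.** *Let $T_1,\dots,T_N$ be nonexpansive with $C\neq\emptyset$, and assume (A).*

*(i) If (O) and (R) hold, then the sequence (1) converges in norm to the solution $u^*$ of $\mathrm{VI}(F,C)$ for every $\kappa$-Lipschitzian and $\eta$-strongly monotone $F$, every $\mu\in(0,2\eta/\kappa^2)$ and every $u_0\in H$.*

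*(ii) If (R) fails, then there is $a\in H$ such that, for $F(x)=x-a$ and $\mu=1$, the sequence (1) does not converge in norm to $u^*$ for any $u_0$.*

*Proof of (i).* We may assume that $u^*=0$. Suppose that $S=\limsup\|u_n\|^2>0$. We reach a contradiction in five steps.

**Step 1.** *There is a window sequence such that*

$$\liminf_{m\to\infty}\sum_{k\in I_m}\sum_i\lambda_{k,i}\langle g,u_{k,i}\rangle>0.\tag{6}$$

By (3), there is $M_1>0$ with $\|u_{n+1}\|^2\le\|u_n\|^2+M_1\lambda_{n+1}$ for large $n$. So we can choose $l_m\to\infty$ with $\|u_{l_m,0}\|^2\to S$. By (L1) and (L2), there is a window sequence with $\max I_m=l_m-1$ and $\Lambda(I_m)\to\delta:=S/(2M_1)$. Throughout the sweeps in $I_m$,

$$S/2-o(1)\le\|u_n\|^2\le S+o(1).$$

Summing (3) over these sweeps shows that the lower limit in (6) is at least $\tau\delta S/4$.

**Step 2.** *Choice of a point in the window.*

Let $Z$ be the set of cycles whose entries lie in the closed linear span of $\{u_n\}$. It is separable, and it contains $0$ and all means.

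For $k\in I_m$ put $t_m(k)=\sum_{j\in I_m,\,j<k}\Lambda_j$. For an interval $J\subset[0,\delta]$ put $I_m(J)=\{k\in I_m:t_m(k)\in J\}$. Then $\Lambda(I_m(J))$ tends to the length of $J$. The function

$$G(s)=\operatorname{Lim}\sum_{k\in I_m([0,s))}\sum_i\lambda_{k,i}\langle g,u_{k,i}\rangle$$

is Lipschitzian, and $G(0)=0<G(\delta)$ by (6). Thus $G'>0$ on a set of positive measure.

For $c\in Z$, let $B(c)$ be the set of $s\in[0,\delta]$ such that $\operatorname{Lim}\sum_{k\in I_m(J)}\gamma_k(c)=\infty$ for every interval $J$ which is a neighborhood of $s$ in $[0,\delta]$. This set is closed and depends only on $\operatorname{supp}c$.

Given $s$, call a sequence $k_m\in I_m$ a *time* if $\operatorname{Lim}t_m(k_m)=s$. We claim that all but countably many $s\in(0,\delta)$ have the following properties for every $c\in Z$.

(a) If $s\in B(c)$, then $s$ is an accumulation point of $B(c)$ from both sides.

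(b) If $s\notin B(c)$, then $\operatorname{Lim}\|u_{k_m,0}-c_0\|$ is the same for all times $(k_m)$.

For (a), note that there are finitely many sets $B(c)$, and that a set of real numbers has only countably many points isolated on one side.

For (b), it suffices to treat a countable dense set of cycles for each support. Fix such a cycle $c$ and an interval $J$ with rational endpoints for which $\operatorname{Lim}\sum_{k\in I_m(J)}\gamma_k(c)<\infty$. The sequence $\varphi_k=\|u_{k,0}-c_0\|$ is bounded, and (5) bounds its positive increments. Hence the nondecreasing function

$$x\mapsto\operatorname{Lim}\sum_{k\in I_m(J\cap[0,x))}|\varphi_{k+1}-\varphi_k|$$

is finite. Property (b) holds for $c$ at each of its continuity points interior to $J$. This proves the claim.

Fix $s\in(0,\delta)$ with (a), (b) and $G'(s)>0$. Since $B(0)=\emptyset$, the value $\operatorname{Lim}\|u_{k_m,0}\|$ is the same for all times. By (4), for any two times with $k_m\le k'_m$,

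$$\operatorname{Lim}\sum_{k_m\le j<k'_m}\sum_i\alpha_{j,i}\rho_{j,i}^2=0.\tag{7}$$

Call a mean *local* if its weights are supported between two times. If a bounded real sequence has the same limit along all times, then it has that limit uniformly between any two times, since the index of largest deviation is itself a time. Its averages with local weights therefore have that limit too.

**Step 3.** *Damping produces means with a smaller damping rate.*

By (O), $Z$ splits into finitely many classes of cycles whose damping rates have the same order, and these classes are totally ordered. If $\gamma_k(c)=O(\gamma_k(c'))$, then $B(c)\subset B(c')$. We can therefore write

$$\{c\in Z:s\notin B(c)\}=Z_0\subset Z_1\subset\dots\subset Z_r=Z,$$

where $Z_{l+1}\setminus Z_l$ is the lowest class outside $Z_l$.

Let $c\in Z_{l+1}\setminus Z_l$, let $(k_m)$ be a time and let $\varepsilon>0$. We claim that there is a later time $(k'_m)$ with

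$$\operatorname{Lim}\sum_{k_m\le j<k_m'}\gamma_j(c)=\varepsilon,\tag{8}$$

and a mean $a\in Z_l$ with weights supported in $[k_m,k_m')$.

Let $k'_m$ be the first index at which the sum reaches $\varepsilon$. By (a), this defines a time. Since $\gamma_j(c)\to0$, (8) holds.

There are only finitely many supports, so there is $K$ such that, for all large $j$,

$$\gamma_j(c)\le K\max_{i\in\operatorname{supp}c'}\alpha_{j,i}\quad\forall c'\in Z\setminus Z_l.$$

Let $\mathcal D$ be the family of subsets of $\{1,\dots,N\}$ which meet the support of every $c'\in Z\setminus Z_l$. For large $j$, the set $\{i:K\alpha_{j,i}\ge\gamma_j(c)\}$ belongs to $\mathcal D$. Hence

$$\gamma_j(c)\le K\sum_{D\in\mathcal D}\min_{i\in D}\alpha_{j,i}.$$

By (8), there is $D\in\mathcal D$ such that $\theta_j=\min_{i\in D}\alpha_{j,i}$ satisfies $\operatorname{Lim}\sum_{k_m\le j<k'_m}\theta_j>0$. Let $a$ be the corresponding mean, given by Remark 2.1. By (7) and Lemma 2.3, its support misses $D$. Thus $a\in Z_l$, as claimed.

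The same argument gives an interval $[k'_m,k_m)$ to the left of $k_m$ with the same two properties.

**Step 4.** *There is $a^*\in Z_0$ such that*

$$\operatorname{Lim}\langle u_{k_m,0}-a_0^*,c_0\rangle=0\quad\text{for every time }(k_m)\text{ and every }c\in Z.\tag{9}$$

Let $a^*$ be a local mean in $Z_0$. If $r\ge1$, Step 3 provides one. If $r=0$, take uniform weights on intervals which start at a time and whose lengths tend to infinity slowly enough.

For $c\in Z_0$, property (b) for $c$ and for $0$ shows that $\operatorname{Lim}\langle u_{k_m,0},c_0\rangle$ does not depend on the time. It therefore equals $\langle a^*_0,c_0\rangle$, so (9) holds on $Z_0$.

Suppose that (9) holds on $Z_l$. If $a\in Z_l$ is a local mean, then $\langle a_0-a^*_0,c_0\rangle=0$ for all $c\in Z_l$. As in Opial's argument [10], we take $c=a$ and $c=a^*$ and obtain $a_0=a_0^*$. Thus $a^*$ is the only local mean in $Z_l$.

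Now let $c\in Z_{l+1}\setminus Z_l$, let $(k_m)$ be a time, and take $(k_m')$ as in (8). Uniformly for $k_m\le j<k_m'$, we have along the ultrafilter

$$\|u_{j,0}-c_0\|\le\|u_{k_m,0}-c_0\|+\varepsilon+o(1),\qquad\|u_{j,0}\|=\|u_{k_m,0}\|+o(1),$$

by (5) and (b). Consequently

$$\langle u_{j,0},c_0\rangle\ge\langle u_{k_m,0},c_0\rangle-M_c\varepsilon-o(1),$$

where $M_c$ does not depend on $\varepsilon$. Average this with the weights from Step 3. Their mean is $a^*$, so

$$\langle a_0^*,c_0\rangle\ge\operatorname{Lim}\langle u_{k_m,0},c_0\rangle-M_c\varepsilon.$$

The interval to the left of $k_m$ gives in the same way

$$\operatorname{Lim}\langle u_{k_m,0},c_0\rangle\ge\langle a_0^*,c_0\rangle-M_c\varepsilon.$$

Letting $\varepsilon\to0$ proves (9) on $Z_{l+1}$. By induction it holds on $Z$.

**Step 5.** *$G'(s)\le0$.*

Put $I_m^\varepsilon=I_m([s,s+\varepsilon))$. For every $c\in Z$,

$$\lim_{\varepsilon\to0}\operatorname{Lim}\max_{k\in I_m^\varepsilon}|\langle u_{k,0}-a_0^*,c_0\rangle|=0.\tag{10}$$

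Otherwise, for some $\xi>0$, the first index $k$ with $t_m(k)\ge s$ and $|\langle u_{k,0}-a_0^*,c_0\rangle|>\xi$ would define a time violating (9).

Let $w_i(\varepsilon)=\operatorname{Lim}\sum_{k\in I^\varepsilon_m}\lambda_{k,i}$, so that $\sum_iw_i(\varepsilon)=\varepsilon$. If $w_i(\varepsilon)>0$, let $a^{\varepsilon,i}$ be the mean with weights proportional to $\lambda_{k,i}$ on $I_m^\varepsilon$. Otherwise put $a^{\varepsilon,i}=a^*$. By (10), for every $c\in Z$,

$$\langle a_i^{\varepsilon,i}-a_i^*,c_i\rangle=\langle a_0^{\varepsilon,i}-a_0^*,c_0\rangle\to0\quad(\varepsilon\to0).$$

The vectors $a_i^{\varepsilon,i}-a_i^*$ are bounded and lie in the span of $\{c_i:c\in Z\}$, so they tend weakly to $0$. Therefore

$$G(s+\varepsilon)-G(s)=\sum_iw_i(\varepsilon)\langle g,a_i^{\varepsilon,i}\rangle=\Big\langle g,\sum_iw_i(\varepsilon)a_i^*\Big\rangle+o(\varepsilon).$$

Since $s\notin B(a^*)$, we have $\operatorname{Lim}\sum_{k\in I^\varepsilon_m}\gamma_k(a^*)<\infty$ for small $\varepsilon$. Apply (R) along a subsequence of $m$ which realizes this limit and the limits $w_i(\varepsilon)$. It gives $\varepsilon^{-1}\sum_iw_i(\varepsilon)a_i^*\in C$, so the last inner product is nonpositive. Hence $G'(s)\le0$, contrary to the choice of $s$. ∎

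*Proof of (ii).* Let $c$ and $\{I_m\}$ violate (R). Put $\Gamma=\sup_m\sum_{k\in I_m}\gamma_k(c)$ and $\delta=\lim\Lambda(I_m)$. The weighted means in (R) lie in the convex hull of $c_1,\dots,c_N$. After passing to a subsequence, they converge to a point $b\notin C$.

Put $q=P_Cb$, $v=b-q$ and $a=q+Kv$, where $K>0$. For $F(x)=x-a$ we have $u^*=P_Ca=q$.

Extend $c$ periodically. Let $R$ be the constant value of $\|c_n-q\|$, and put $d_n=\|u_n-c_n\|$. With $T=T_{[n+1]}$ and $\beta_n=(1-\alpha_n)\lambda_{n+1}$,

$$u_{n+1}-c_{n+1}=\big[\alpha_n(u_n-c_n)+(1-\alpha_n)(Tu_n-Tc_n)\big]+\alpha_n(c_n-c_{n+1})+\beta_n(a-Tu_n).$$

Hence

$$d_{n+1}^2\le d_n^2+2\alpha_n\|c_{n+1}-c_n\|d_{n+1}+2\beta_n\langle a-Tu_n,u_{n+1}-c_{n+1}\rangle.$$

Suppose that $u_n\to q$. Then $d_n\to R$ and $a-Tu_n\to Kv$. Summing over the sweeps in $I_m$ and letting $m\to\infty$ gives $0\le2R\Gamma-2K\delta\|v\|^2$. This is false once $K>R\Gamma/(\delta\|v\|^2)$. ∎

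**Remark 3.1.** In two cases convergence requires neither (O) nor condition (L4) for $\{\alpha_n\}$: when (2) holds, and when $\alpha_{k,j}/\Lambda_k\to\infty$ for at least $N-1$ indices $j$. In the second case, (4) gives $\sum_{k\in I_m}\Lambda_k\rho_{k,j}^2\to0$ for these $j$. In both cases Lemma 2.3 shows that the mean with weights proportional to $\lambda_{k,i}$ on $I_m$ is constant whenever $\operatorname{Lim}\sum_{k\in I_m}\lambda_{k,i}>0$. This contradicts (6).

**Corollary 3.1.** *Let $\{\alpha_n\}$ be nonincreasing with limit $0$, and let $\{\lambda_n\}$ satisfy (L1), (L2), (L3)′. Then $u_n\to u^*$ for all $F,\mu,u_0$ if and only if at least one of the following holds:*

*(a) $(c_1+\dots+c_N)/N\in C$ for every cycle $c$;*

*(b) $\sum_{k\in I_m}\alpha_{kN}\to\infty$ for every window sequence.*

*Proof.* Conditions (A) and (O) hold. By (L3)′, the weighted means in (R) tend to $(c_1+\dots+c_N)/N$. By monotonicity, $\sum_{k\in I_m}\alpha_{k,i}=\sum_{k\in I_m}\alpha_{kN}+o(1)$ for each $i$. So (R) holds exactly when (a) or (b) does. ∎

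**Corollary 3.2.** *Assume (A). Assume also that $N=2$, or that the sequences $\{\alpha_{k,i}\}_k$ are pairwise comparable. Then $u_n\to u^*$ in every Hilbert space, for all nonexpansive $T_1,\dots,T_N$ with a common fixed point and all $F,\mu,u_0$, if and only if*

$$\sum_{k\in I_m}(\alpha_{k,i}+\alpha_{k,j})\to\infty\quad\text{for all }i\ne j\text{ and every window sequence}.\tag{11}$$

*Proof.* Condition (O) holds for every family. A nonconstant cycle has at least two indices in its support, so (11) implies (R).

Conversely, suppose that the sums in (11) are bounded for some $i\neq j$ and some window sequence. In $\mathbb R^2$, let $T_i$ be the rotation by $\pi/2$, let $T_j=T_i^{-1}$, and let the other mappings be the identity. Then $C=\{0\}$, and there is a cycle whose values are $(1,0)$ and $(0,1)$. Its weighted means stay away from $0$, so (R) fails. ∎

For example, let $\lambda_n=(n+1)^{-b}$ with $0<b\le1$. Let $\alpha_{k,i}=(k+2)^{-b_i}$ with $0<b_i\le\infty$, where $b_i=\infty$ means $\alpha_{k,i}=0$. Then (11) holds if and only if $b_i<b$ for at least $N-1$ indices $i$.

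## 4. The Role of the Comparability Condition

**Theorem 4.1.** *For every $N\ge3$ there are a separable Hilbert space $H$, nonexpansive mappings $T_1,\dots,T_N$ with $C\ne\emptyset$, a point $a\in H$, and parameters satisfying (A) and (R), with the following property. For $F(x)=x-a$ and $\mu=1$, the sequence (1) does not converge in norm to $u^*$ for any $u_0$.*

The proof uses three lemmas. The first constructs a polygonal line which leaves $0$ and returns to it weakly. The second runs through longer and longer parts of this line with little loss of norm. The third realizes the motion as an orbit. Turning a vector slowly into fresh coordinates is a familiar device from Hundal's example [9].

**Lemma 4.1.** *In a separable Hilbert space $E$ there is a weakly null sequence $a_0=0,a_1,a_2,\dots$ with $\|a_l\|^2\le2$ such that, for $j\ge0$ and $l\ge1$,*

$$\langle a_{j+1}-a_j,a_l\rangle>0\quad\text{if $j$ is even, or $l\ge j$, or $l\equiv j$ or $j+1\pmod 4$}.\tag{12}$$

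*Proof.* Let $E=L^2(0,\infty)\oplus L^2(0,\infty)$. For $t\ge10$ put $\sigma(t)=e^{-t^2}$ and

$$b_t(x)=e^{-2/t}\sqrt{2t}\,e^{-tx},\qquad\psi_t^\pm=\sigma(t)\Big(\mathbf 1_{[t,t+1]}\pm\frac1{2t}\mathbf 1_{[0,t]}\Big).$$

The function $\psi^\pm_t$ is supported in $[0,t+1]$, has norm at most $2\sigma(t)$, and has integral at least $\sigma(t)/2$. Also $\|b_t\|\le1$, and $b_t\to0$ weakly as $t\to\infty$. For $Q(t,s)=\langle b_t,b_s\rangle$ we compute

$$Q=e^{-2/t-2/s}\,\frac{2\sqrt{ts}}{t+s},\qquad\partial_tQ=Q\Big(\frac2{t^2}+\frac{s-t}{2t(t+s)}\Big).$$

Thus $|\partial_tQ|\le1$. For $s\ge t-3$ the last bracket is at least $1/(2t^2)$. Writing $c$ for positive absolute constants, we obtain

$$Q\ge cs^{-1},\qquad\partial_tQ\ge\frac{Q}{2t^2}\ge cs^{-3}\qquad(s\ge t-3).\tag{13}$$

Take $t_1$ large and put $t_{\nu+1}=t_\nu+\sigma(t_\nu)\sigma(t_\nu-\frac32)$. Then $t_\nu\to\infty$. For $\nu\ge1$ define

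$$a_{2\nu-1}=\big(e^{-2/t_\nu}b_{t_\nu},\,(-1)^\nu\psi^-_{t_\nu}\big),\qquad a_{2\nu}=\big(e^{-2/t_\nu}b_{t_{\nu+1}},\,(-1)^\nu\psi^+_{t_{\nu+1}}\big).$$

This sequence is weakly null, and $\|a_l\|^2\le2$.

Fix $l\ge1$. The first component of $a_l$ is $\xi b_s$ with $\frac12\le\xi\le1$ and $s\ge t_1$, and the second is one of $\pm\psi_s^\pm$. For $j=0$ we have $\langle a_1,a_l\rangle\ge cs^{-1}-4\sigma(s)>0$.

Let $j\in\{2\nu-1,2\nu\}$, and put $t=t_\nu$, $t'=t_{\nu+1}$ and $\Delta=t'-t$. We have

$$a_{2\nu}-a_{2\nu-1}=\big(e^{-2/t}(b_{t'}-b_t),\,(-1)^\nu(\psi^+_{t'}-\psi^-_t)\big),$$

$$a_{2\nu+1}-a_{2\nu}=\big((e^{-2/t'}-e^{-2/t})b_{t'},\,(-1)^{\nu+1}2\sigma(t')\mathbf 1_{[t',t'+1]}\big).$$

Write $\langle a_{j+1}-a_j,a_l\rangle=X+Y$ according to the two components. Always $|Y|\le8\sigma(t)\sigma(s)$. By (13), $X\ge c\Delta s^{-3}$ whenever $s\ge t-2$.

*Case 1: $s>t-1$.* This includes all $l\ge j$. The function $s^3\sigma(s)$ is decreasing here, and $\sigma(t-\frac32)/\sigma(t-1)=e^{t-5/4}$. So $X>|Y|$, provided that $t_1$ is large.

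*Case 2: $s\le t-1$ and $j$ is even.* Here $X>0$, and $Y=0$ because the supports do not overlap.

*Case 3: $s\le t-1$, $j$ is odd, and $l\equiv j$ or $j+1\pmod4$.* The second component of $a_l$ is $(-1)^\nu\psi_s^\pm$, which is supported in $[0,t]$. On that interval $\psi_{t'}^+-\psi_t^-$ is a constant not less than $\sigma(t)/(2t)$. Hence

$$Y\ge\frac{\sigma(t)\sigma(s)}{4t}.$$

If $s\ge t-2$, then also $X>0$. If $s<t-2$, then $Y\ge\Delta e^{t-7/4}/(4t)>\Delta\ge|X|$. ∎

From now on $H=\mathbb R^2\oplus E\oplus\ell^2$. Let $e_1,e_2$ be the standard basis of $\mathbb R^2$ and put $h_i=\langle\cdot,e_i\rangle$. For $D\subset\{1,2\}$ put

$$L_D=\{x\in H:h_i(x)=0\ \ \forall i\in D\}.$$

**Lemma 4.2.** *There are a number $\delta>0$ and, for $m\ge1$, sets $D_m\subset\{1,2\}$, points $y_m\ne z_m$ in $L_{D_m}$ of norm at most $6$, and vectors $v_m$, such that:*

*(i) $\sum\|y_{m+1}-z_m\|<\infty$;*

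*(ii) the projection of $v_m$ onto $L_{D_m}$ is $d_m=(z_m-y_m)/\|z_m-y_m\|$, and $\langle v_m,z_m\rangle=0$;*

*(iii) $\langle v_m,x\rangle\ge-2^{1-m}$ for all $x\in[y_l,z_l]$ with $l>m$;*

*(iv) $D_m=\{1,2\}$ for infinitely many $m$;*

*(v) for infinitely many $m$, both $D_m=\emptyset$ and $h_2(y_m)=h_2(z_m)=\delta$.*

*Proof.* **Step 1.** *The polygonal line.* Choose $\delta_l\in(0,2^{-l}]$ inductively so that $\delta_j\delta_l<\langle a_{j+1}-a_j,a_l\rangle$ for all pairs $j,l\ge1$ covered by (12). Put $p_0=0$ and, for $l\ge1$,

$$p_l=a_l+\delta_le_2\quad(l\equiv1,2\bmod 4),\qquad p_l=a_l+\delta_le_1\quad(l\equiv3,0\bmod4).$$

Let $D(j)=\emptyset$ for even $j$, $D(j)=\{1\}$ for $j\equiv1$, and $D(j)=\{2\}$ for $j\equiv3\pmod 4$. Then $[p_j,p_{j+1}]\subset L_{D(j)}$.

The set $\Pi=\bigcup_j[p_j,p_{j+1}]$ is weakly compact and lies in the ball of radius $2$. On it $h_1,h_2\ge0$, and both vanish only at $0$. A point of $\Pi\cap L_{D(j)}$ is a convex combination of vertices lying in $L_{D(j)}$. So (12) and the choice of the $\delta_l$ give

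$$\langle p_{j+1}-p_j,x\rangle\ge0\quad\text{if }x\in\Pi\cap L_{D(j)},\ \text{ or if }x\in[0,a_l]\text{ with }l\ge j.\tag{14}$$

**Step 2.** *Two kinds of motion.* Each motion consists of finitely many steps $y\to z$ with $\langle z-y,z\rangle=0$. Below, $f$ and $f'$ denote standard basis vectors of $\ell^2$.

An *advance* along the $j$th edge starts from $p_j+rf$. Put $e=(p_{j+1}-p_j)/n$ with $n$ large. Each of the $n$ steps replaces the current point $p+rf$ by $p+e+r'f$, where $r'\in[r/2,r]$ solves

$$r'(r-r')=\langle e,p+e\rangle.$$

The right side lies in $[0,2\|e\|]$ by (14). As long as $r\ge4$, the solution exists and $r-r'\le\|e\|$. Each step then lowers the squared norm by at most $2\|e\|^2$.

A *turn* of a nonzero vector $w$ into a basis vector $f'\perp w$ passes through the points

$$w_q=\|w\|\cos^q\vartheta\,\Big(\cos(q\vartheta)\frac w{\|w\|}+\sin(q\vartheta)f'\Big),\qquad0\le q\le n,\quad\vartheta=\frac\pi{2n}.$$

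The $q$th step has unit direction $-\sin(q\vartheta)w/\|w\|+\cos(q\vartheta)f'$. This direction is orthogonal to $w_q$ and has nonnegative inner product with $w_{q+1},\dots,w_n$ and $f'$.

In either motion, the total loss of squared norm tends to $0$ as $n\to\infty$.

**Step 3.** *The rounds.* Start from $6f$, and carry out rounds $k=1,2,\dots$. Each round starts from a positive multiple of a basis vector.

At the start of round $k$, let $m$ be the number of steps made so far. Choose $J_k>J_{k-1}$, where $J_0=0$, such that

$$|\langle a_{J_{k'}},a_{J_k}\rangle|\le2^{-m}\quad\forall k'<k.\tag{15}$$

For $j=0,\dots,J_k-1$ in succession, do the following.

- Advance along the $j$th edge, and label these steps $D(j)$.
- Turn the component $rf$ into an unused basis vector, keeping $p_{j+1}$ fixed, and label these steps $\emptyset$.

Then jump from the point $p_{J_k}+rf$ so reached to $a_{J_k}+rf$. Turn this whole vector into an unused basis vector, and label these steps $\{1,2\}$. This ends the round.

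The jumps lose at most $\sum\delta_l^2<1$ in squared norm. Take the subdivisions so fine that all norms stay at least $5$. Then $r\ge4$ in every advance.

Number all the steps as $y_m\to z_m$, with labels $D_m$. Properties (i) and (iv) are clear. The turns at $p_1$ give (v) with $\delta=\delta_1$.

**Step 4.** *The vectors $v_m$.* Let $W_m$ be the weak closure of $\{y_l,z_l:l>m\}$. We claim that

$$\langle d_m,x\rangle\ge-2^{-m}\quad\forall x\in W_m\cap L_{D_m}.\tag{16}$$

Let step $m$ belong to round $k$. Let $f$ be the basis vector which is discarded by the turn containing this step or, in the case of an advance, by the next turn.

Consider first the finitely many points up to the end of that turn. If step $m$ belongs to the turn, (16) for these points was noted in Step 2. If it belongs to an advance along the $j$th edge, then the $(\mathbb R^2\oplus E)$-component of $x-z_m$ is a nonnegative multiple of $p_{j+1}-p_j$, and its $f$-coordinate is nonpositive. Hence $\langle d_m,x\rangle=\langle d_m,x-z_m\rangle\ge0$.

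Every other $x\in W_m$ has nonnegative coordinates in $\ell^2$ and has $f$-coordinate $0$. Its $(\mathbb R^2\oplus E)$-component $\bar x$ lies in the weakly compact set

$$\Pi\cup\bigcup_{k'\ge k}[0,a_{J_{k'}}].$$

If step $m$ belongs to the last turn of round $k$, only $k'>k$ occurs. There are three cases.

- For an advance, $\langle d_m,x\rangle\ge0$ by (14).
- For a turn labelled $\emptyset$, $\langle d_m,x\rangle=\langle d_m,f'\rangle\langle f',x\rangle\ge0$.
- For the last turn of the round, $x\in L_{\{1,2\}}$ forces $\bar x\in[0,a_{J_{k'}}]$ for some $k'>k$. Then $\langle d_m,x\rangle\ge-|\langle a_{J_k},\bar x\rangle|\ge-2^{-m}$ by (15).

This proves (16).

The set $\{x\in W_m:\langle d_m,x\rangle\le-2^{1-m}\}$ is weakly compact and, by (16), misses $L_{D_m}$. Since $h_1,h_2\ge0$ on $W_m$, either this set is empty or $\sum_{i\in D_m}h_i$ has a positive minimum on it. Therefore $v_m=d_m+M_m\sum_{i\in D_m}e_i$ satisfies (ii) and (iii) when $M_m$ is large. ∎

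Put $K_m=\{x:\langle v_m,x\rangle\ge-2^{2-m}\}$. This half-space contains $0$ and a neighborhood of each segment $[y_l,z_l]$ with $l>m$. Given numbers $\theta_m\in(0,1]$, put

$$R_mx=x-\theta_m\sum_{i\in D_m}h_i(x)e_i.$$

Fix $m_0$ with

$$\sum_{m\ge m_0}\big(2^{4-m}+\|y_{m+1}-z_m\|\big)<\delta/2.\tag{17}$$

In what follows, the indices $m$ and $l$ are at least $m_0$.

**Lemma 4.3.** *There are numbers $w_m>0$ with $\sum w_m<1$, and integers $n_m\ge\max\{m/\theta_m,\ 2^m\sum_{l<m}n_l\}$, with the following property. Put*

$$\Phi=I+\sum_mw_m(P_{K_m}-I).$$

*Start from $y_{m_0}$ and, in stage $m=m_0,m_0+1,\dots$, apply $\Phi R_m$ exactly $n_m$ times. Then throughout stage $m$ the orbit stays within $\delta/2$ of $[y_m,z_m]$.*

*Proof.* Suppose that the earlier weights and lengths have been chosen. For small $w>0$ consider

$$x_0=y_m,\qquad x_{j+1}=\big(I+w(P_{K_m}-I)\big)R_mx_j.$$

We have $\|x_j\|\le6$, and $x_{j+1}-R_mx_j$ is a nonnegative multiple of $v_m$ of norm at most $6w$. Hence

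$$x_j=y_m+t_jd_m+q_j,\qquad q_j\perp L_{D_m},\qquad\|q_j\|\le6w/\theta_m,\qquad0\le t_{j+1}-t_j\le6w.$$

With $\ell=\|z_m-y_m\|$, Lemma 4.2(ii) gives

$$\langle v_m,R_mx_j\rangle=t_j-\ell+(1-\theta_m)\langle v_m,q_j\rangle.$$

The number $t_j$ increases only when this is less than $-2^{2-m}$. For small $w$ it follows that $t_j\le\ell$ for all $j$. So $t_j$ converges, $\operatorname{dist}(R_mx_j,K_m)\to0$ and $q_j\to0$. The limit of $x_j$ lies in $K_m\cap[y_m,z_m]$, hence within $2^{2-m}$ of $z_m$.

Choose $w_m=w$ so small that, in addition:

- all $x_j$ lie within $2^{-m}$ of $[y_m,z_m]$;
- all $R_mx_j$ lie in $K_l$ for every $l<m$;
- $w_m\le2^{-m}/(6n_{m-1})$, where $n_{m_0-1}$ is read as $1$.

Then choose $n_m$ as large as the lemma requires, and such that $\|x_{n_m}-z_m\|\le2^{3-m}$.

The terms of $\Phi$ with $l<m$ vanish at $R_mx_j$. Those with $l>m$ contribute at most $6\sum_{l>m}w_l\le2^{-m}/n_m$. Since $\Phi R_m$ is nonexpansive, its orbit from $y_m$ stays within $2^{-m}$ of $x_j$ for $j\le n_m$. By nonexpansiveness again, the errors of the successive stages at most add up. Now (17) gives the assertion. ∎

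*Proof of Theorem 4.1.* Apply Lemma 4.3 with $\theta_m=2^{-m}$. Define

$$T_ix=x-2h_i(x)e_i\quad(i=1,2),\qquad T_3=\Phi T_1T_2,\qquad T_i=I\quad(i>3).$$

Then $0\in C\subset L_{\{1,2\}}$. For $F(x)=x-e_2$ we therefore have $u^*=0$.

Let stage $m$ consist of $n_m$ sweeps. During this stage put $\alpha_{k,i}=\theta_m/2$ for $i\in D_m$, and $\alpha_{k,i}=0$ otherwise. Conditions (L1) and (L4) hold for $\{\alpha_n\}$. Define

$$x_0=y_{m_0},\qquad x_{n+1}=\alpha_nx_n+(1-\alpha_n)T_{[n+1]}x_n.$$

A sweep of stage $m$ acts as $\Phi R_m$. So $\{x_{kN}\}$ is the orbit in Lemma 4.3.

Mark stages $m(1)<m(2)<\cdots$ of the type in Lemma 4.2(v), with a stage of type (iv) between any two of them. Let the $\nu$th *period* consist of the stages up to $m(\nu)$ which belong to no earlier period. During it put

$$\lambda_{k,i}=\frac1{(\nu+1)\,n_{m(\nu)}}.$$

The sum of the $\lambda_n$ over stage $m(\nu)$ is $N/(\nu+1)$. Over the rest of the period it is at most $N2^{-m(\nu)}$. The sequence $\{\lambda_n\}$ is nonincreasing, and it satisfies (L1), (L2) and (L4). Thus (A) holds.

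The sums of the $\lambda_n$ over the periods tend to $0$. So every late term of a window sequence contains a whole period, and hence a stage of type (iv). As $n_m\theta_m\ge m$, the window sums of both $\alpha_{k,1}$ and $\alpha_{k,2}$ tend to infinity. The support of a nonconstant cycle contains two of the indices $1,2,3$, so it contains $1$ or $2$. Hence (R) holds.

Suppose that $u_n\to0$. As in the proof of Theorem 3.1(ii),

$$\begin{aligned}\|u_{n+1}-x_{n+1}\|^2&\le\|u_n-x_n\|^2+2(1-\alpha_n)\lambda_{n+1}\langle e_2-T_{[n+1]}u_n,\,u_{n+1}-x_{n+1}\rangle\\&=\|u_n-x_n\|^2-2\lambda_{n+1}\big(h_2(x_{n+1})+o(1)\big).\end{aligned}$$

In a sweep $k$ of a marked stage, $h_2(x_{kN+1})+h_2(x_{kN+2})=0$, and $h_2(x_{kN+i})\ge\delta/2$ for $3\le i\le N$. The sum of the $\lambda_n$ over the marked stages is infinite, and over the other stages it is finite. Summation gives $\|u_{kN}-x_{kN}\|^2\to-\infty$, which is impossible. ∎

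**Corollary 4.1.** *In a separable Hilbert space there are three closed linear subspaces and a closed convex set containing $0$ with the following property. Some sequence obtained by applying the four metric projections successively, each infinitely often, does not converge weakly.*

*Proof.* Apply Lemma 4.3 with $\theta_m=1$. Adjoin to the sets $K_m$ the set $H$, with weight $1-\sum w_m$. Following Pierra [11], let $\mathbf H$ be the Hilbert sum of copies of $H$ with these weights. Let $\mathbf K\subset\mathbf H$ consist of the points whose coordinates lie in the corresponding sets.

Identify $H$ isometrically with the diagonal of $\mathbf H$. The projection $P_H$ is the weighted mean, so $\Phi=P_HP_{\mathbf K}$ on $H$. On $H$, the mapping $R_m$ is the product of the projections onto $L_{\{i\}}$, $i\in D_m$.

The orbit in Lemma 4.3 is thus a subsequence of a sequence of successive projections onto $\mathbf K$, $H$, $L_{\{1\}}$ and $L_{\{2\}}$, in which each set is used infinitely often. Along that sequence, $h_2=0$ after every projection onto $L_{\{2\}}$. In the stages of type (v), the orbit satisfies $h_2\ge\delta/2$. So the sequence has no weak limit. ∎

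## 5. Applications to Constrained Generalized Pseudoinverse

Let $A\ne0$ be a bounded linear operator on a real Hilbert space $H$, and let $b\in H$. Let $K=\bigcap_{i=1}^{N-1}K_i$, where $N\ge2$ and $K_1,\dots,K_{N-1}$ are now arbitrary closed convex sets. Let $\theta:H\to\mathbb R$ be differentiable, with $\theta'$ being $\kappa$-Lipschitzian and $\eta$-strongly monotone.

Write $S_b$ for the set of minimizers of $\|Ax-b\|$ over $K$. If $S_b\ne\emptyset$, the value $\hat A_{K,\theta}(b)$ of the $K$-constrained generalized pseudoinverse is the minimizer of $\theta$ on $S_b$; see [14, 16].

Consider the reflections and the extreme Landweber step

$$T_i=2P_{K_i}-I\quad(i<N),\qquad T_Nx=x-\frac2{\|A\|^2}A^*(Ax-b).\tag{18}$$

These mappings are nonexpansive, but they need not satisfy (2). For instance, they may be the reflections in three distinct lines through the origin of $\mathbb R^2$. Then $C=\{0\}$, while their product is a reflection and fixes a line.

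**Theorem 5.1.** *Suppose that $K$ contains a solution of $A^*Ax=A^*b$. Assume (A) and (11), and assume that $N=2$ or that the sequences $\{\alpha_{k,i}\}_k$ are pairwise comparable. Let $\mu\in(0,2\eta/\kappa^2)$. Then the sequence (1), with the mappings (18) and $F=\theta'$, converges in norm to $\hat A_{K,\theta}(b)$ for every $u_0\in H$.*

*Proof.* We have $\mathrm{Fix}(T_i)=K_i$ for $i<N$, and $\mathrm{Fix}(T_N)$ is the set of unconstrained minimizers of $\|Ax-b\|$. By hypothesis these sets meet, so $C=S_b$. The solution of $\mathrm{VI}(\theta',S_b)$ is $\hat A_{K,\theta}(b)$, and Corollary 3.2 applies. ∎

One admissible choice is $\lambda_n=1/(n+1)$, $\alpha_{k,i}=(k+2)^{-1/2}$ for $i<N$, and $\alpha_{k,N}=0$.
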